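# The Complexity of Asynchronous HyperLTL with Random Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous HyperLTL (AHLTL) compares execution traces along a trajectory, which says at every step which traces advance. Regaud and Zimmermann showed that its model-checking problem is equivalent to truth in second-order arithmetic. Their reduction singles out trajectories that eventually keep traces in exact lockstep. A scheduler that flips coins produces these with probability zero.

We show that the lower bound needs no control over the trajectory. Let the trajectory be drawn by a memoryless random scheduler that treats all traces alike and does not run them in lockstep, and require formulas to hold almost surely. Then model-checking and finite-state satisfiability are at least as hard as truth in second-order arithmetic. They are equivalent to it if the scheduler is effective, i.e., its probabilities are computable rationals. Hardness already holds for trace quantifiers followed by Boolean combinations of formulas $\mathbf{GF}(p_x\wedge p_y)$ over one proposition $p$ and, for model-checking, on a fixed system with two vertices. With an existentially or universally quantified trajectory, both problems are decidable for this fragment.

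For the same schedulers, we characterize the fixed systems on which the fragment is hard. We also show that satisfiability is $\Pi^0_1$-complete for the fragment and, if the scheduler is effective, $\Sigma^1_1$-complete for the full logic.

## 1 Introduction

HyperLTL [7] relates several executions of a system by reading their traces in lockstep, and its model-checking problem is decidable. Baumeister et al. [2] introduced AHLTL for executions that run at different speeds. An AHLTL sentence first quantifies traces and then, existentially ($\mathsf E$) or universally ($\mathsf A$), a trajectory along which they are read. Model-checking AHLTL is undecidable [2], and even the existence of a single-trace model is $\Sigma^1_1$-hard [5]. Recently, Regaud and Zimmermann [11] proved that model-checking and finite-state satisfiability are equivalent to truth in second-order arithmetic.

In all of these lower bounds, the formula selects trajectories that align the traces in a prescribed way. In [11], a proposition that alternates on every trace lets the formula observe which traces move. The formula then disregards all trajectories except those that freeze certain traces for a prescribed time and advance them in lockstep afterwards. This is how addition and multiplication are implemented.

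One might hope that the complexity is caused by these exceptional trajectories. A standard way of discarding exceptional schedules is to require correctness only with probability one, or only on a comeager set of schedules. For $\omega$-regular properties of finite systems, these two notions agree (see [13]). So we ask whether the lower bound survives when the trajectory is random.

A general formula retains some control even then, since it can test for a finite prefix of the trajectory that has positive probability. To exclude this as well, we consider *collision formulas*: Boolean combinations of formulas
$$\mathbf{GF}(p_x\wedge p_y)$$
for one fixed proposition $p$. If $p$ means that a process uses a shared channel, this formula says that two executions use it simultaneously infinitely often. Collision formulas are invariant under stuttering and ignore finite prefixes. Once the traces are fixed, their truth value is almost surely constant.

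**Our Contribution.** We study the logic P-AHLTL, whose trajectory quantifier $\mathsf P$ means "with probability one". The scheduler is memoryless, treats all traces alike, and does not run them in lockstep. For example, each trace may stall independently with an arbitrarily small fixed probability $\varepsilon>0$.

Our main result (Theorem 4) is that truth in second-order arithmetic reduces to model-checking P-AHLTL sentences built from collision formulas. A single reduction works for all such schedulers and for every system in which $p$ can recur with unbounded gaps. On all other systems, the problem is decidable. Thus, the lower bound of [11] holds without the alternating proposition, without next and until, and without any choice of the trajectory.

The hardness of this fragment is due to randomness. In lockstep, it is a fragment of HyperLTL, so model-checking is decidable. It is also decidable with $\mathsf E$, with $\mathsf A$, and with "for comeager many trajectories" (Theorem 3). In particular, the lower bound of [11] cannot be pushed down to this fragment with the original quantifiers. Table 1 summarizes our results.

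| Logic | Satisfiability | Finite-state satisfiability | Model-checking |
|---|---|---|---|
| AHLTL with $\mathsf E$ [11] | $\Sigma^1_1$-complete | T2A | T2A |
| AHLTL with $\mathsf A$ [11] | $\Sigma^1_1$-hard, in $\Sigma^1_2$ | T2A | T2A |
| P-AHLTL | $\Sigma^1_1$-complete (Thm. 1) | T2A (Thm. 5) | T2A (Thm. 4) |
| Collisions with $\mathsf P$ | $\Pi^0_1$-complete (Thm. 2) | T2A (Thm. 5) | T2A (Thm. 4) |
| Collisions with $\mathsf E$ or $\mathsf A$ | decidable (Thm. 3) | decidable (Thm. 3) | decidable (Thm. 3) |

*Table 1. T2A abbreviates "equivalent to truth in second-order arithmetic". The rows for $\mathsf P$ assume an effective asynchronous scheduler (Section 2.1).*

The proof starts from the fact that two traces have drifted apart by about $\sqrt n$ positions after $n$ steps. We show that collisions suffice to define inclusion of sets of positions up to an error of $O(\sqrt n)$. Taking square roots turns this into inclusion up to bounded distance, from which we recover arithmetic.

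The last step adapts the "asymptotic mix" argument of Bojańczyk, Parys, and Toruńczyk [4], and their encoding of numbers by eventually constant sequences. They used these to prove that MSO with the unbounding quantifier (MSO+U) is undecidable. Our intermediate structure has weights that can only be tested for boundedness, an idea from asymptotic MSO [3].

The closest result on random quantifiers that we know of is due to Mio, Skrzypczak, and Michalewski [10]. They show that MSO over $(\mathbb N,<)$ with a measure quantifier interprets MSO+U, while the category quantifier can be eliminated. Their logic has order and membership built in, whereas collision formulas cannot refer to any individual position. Randomized stuttering also appears in AHyperPCTL [9]. There, undecidability is inherited from the synchronous logic by selecting schedulers that never stutter.

## 2 Preliminaries

"Almost all" means all but finitely many, and "almost surely" means with probability one. The *gaps* of a subset of $\mathbb N$ are the differences between its consecutive elements. For $A,B\subseteq\mathbb N$, we write $A\subseteq^*B$ if $A\setminus B$ is finite. We write $A\sqsubseteq B$ if there is a $K$ such that almost all elements of $A$ are within distance $K$ of an element of $B$. The induced equivalences are $=^*$ and $\equiv$.

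A trace is an infinite sequence of sets of propositions. A transition system $\mathcal T$ is a finite directed graph without dead ends, with a nonempty set of initial vertices and a finite set of propositions at each vertex. Its traces are the label sequences of the infinite paths that start in an initial vertex.

### 2.1 Asynchronous HyperLTL with Random Trajectories

Quantifier-free formulas $\psi$ are LTL formulas over atoms $a_x$, where $a$ is a proposition and $x$ is a trace variable. As in [11], a *trajectory* for $\psi$ is an infinite sequence $t$ of nonempty sets of variables of $\psi$. It is *fair* if it contains every variable infinitely often. The pointer of $x$ at time $i$ is
$$t_x(i)=|\{j<i\mid x\in t(j)\}|.$$
Given an assignment $\Pi$ of traces to variables, $a_x$ holds at time $i$ if $a\in\Pi(x)(t_x(i))$. The temporal operators have their LTL meaning.

An AHLTL sentence consists of trace quantifiers binding all variables, followed by $\mathsf E\psi$ ("some trajectory satisfies $\psi$") or $\mathsf A\psi$ ("every trajectory satisfies $\psi$").

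A *scheduler* is a sequence $\mu=(\mu_k)_{k\ge1}$, where $\mu_k$ is a probability distribution on the nonempty subsets of a $k$-element set such that subsets of equal size have equal probability. It is

- *asynchronous* if, for every $k\geq 2$, the full set has probability less than one, and
- *effective* if the probabilities are rational and can be computed from $k$.

Moving one uniformly chosen trace per step is asynchronous. So is letting each trace stall independently with probability $\varepsilon\in(0,1)$, conditioned on some trace moving.

**From now on, we fix an asynchronous scheduler $\mu$.** If $\psi$ has $k$ variables, a random trajectory for $\psi$ is obtained by drawing $t(0),t(1),\ldots$ independently according to $\mu_k$. The formula $\mathsf P\psi$ holds if this trajectory satisfies $\psi$ almost surely. P-AHLTL is defined like AHLTL, with $\mathsf P$ in place of $\mathsf E$ and $\mathsf A$.

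Fix a proposition $p$. A *collision formula* is a Boolean combination of formulas $\mathbf{GF}(p_x\wedge p_y)$ with distinct variables $x,y$. A *collision sentence* is a sentence whose quantifier-free part is a collision formula. Unless stated otherwise, its trajectory quantifier is $\mathsf P$. The *support* of a trace is the set of positions at which $p$ holds.

Satisfiability asks whether some nonempty set of traces satisfies a given sentence. Finite-state satisfiability asks whether the trace set of some transition system does. Model-checking asks whether the trace set of a given transition system does.

### 2.2 Arithmetic and Complexity Classes

Truth in second-order arithmetic is the set of true sentences about $(\mathbb N,+,\cdot,<,\in)$, with quantification over numbers and sets of numbers. A property is *arithmetical* if it is definable without set quantifiers. It is in $\Sigma^1_1$ if it is definable by existential set quantifiers followed by an arithmetical formula. The class $\Pi^0_1$ consists of the complements of recursively enumerable sets. All reductions are computable many-one reductions.

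**Lemma 1.** *If $\mu$ is effective, then "$\Pi$ satisfies $\mathsf P\psi$" is an arithmetical property of $\Pi$ and (a code of) $\psi$.*

*Proof.* Compute a deterministic Muller automaton for the LTL formula $\psi$ and run it along the random trajectory. For a set $R$ of states, let $q_R(n,m)$ be the probability that the run is in $R$ at all times from $n$ to $m$. This rational number is computable from $\psi,R,n,m$ and finite prefixes of the traces.

The probability that all recurring states are in $R$ is $\lim_n\lim_m q_R(n,m)$. By inclusion-exclusion, the acceptance probability is a computable integer combination of these double limits. That it equals one is an arithmetical condition. ∎

### 2.3 The Collision Graph

Fix a number $k\ge2$ of variables and two distinct variables $x,y$. Everything we prove about the following notions holds for every $k$.

The pair $(t_x(i),t_y(i))$ is a random walk in $\mathbb N^2$ whose law does not depend on the choice of $x$ and $y$. It takes each of the steps $(1,0)$ and $(0,1)$ with some probability $\alpha$, the step $(1,1)$ with some probability $\beta$, and otherwise stays where it is. As $\mu$ is asynchronous, $\alpha>0$. In particular, the trajectory is almost surely fair.

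For $A,B\subseteq\mathbb N$, let $h(A,B)$ be the probability that the walk visits $A\times B$. We say that $A$ and $B$ *collide*, written $A\bowtie B$, if it almost surely does so infinitely often. Otherwise, we write $A\perp B$. The *collision graph* is $(2^{\mathbb N},\bowtie)$.

**Lemma 2.**

1. *If $A\perp B$, then almost surely the walk visits $A\times B$ only finitely often.*
2. *The relation $\bowtie$ is symmetric. We have $(A\cup A')\bowtie B$ if and only if $A\bowtie B$ or $A'\bowtie B$. Finite sets collide with no set, and infinite sets collide with $\mathbb N$.*
3. *If $A\sqsubseteq A'$ and $A\bowtie B$, then $A'\bowtie B$.*
4. *Let $A$ be the union of pairwise disjoint finite sets $A_0,A_1,\ldots$. If $\sum_j h(A_j,B)<\infty$, then $A\perp B$. If $\limsup_j h(A_j,B)>0$, then $A\bowtie B$.*

*Proof.* (1) By the Hewitt–Savage law [8], an event that is invariant under finite permutations of an i.i.d. sequence has probability zero or one. Permuting finitely many steps changes only finitely many positions of the walk, so the law applies.

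(2) This follows from (1), the symmetry of the walk, and fairness.

(3) Condition on the first step being $(1,0)$. This does not change the probability of an event of probability zero or one, and the rest of the walk is a fresh copy shifted by $(1,0)$. Hence, $(A+1)\bowtie B$ if and only if $A\bowtie B$. If $A\sqsubseteq A'$ with constant $K$, then $A+K\subseteq^*\bigcup_{j=0}^{2K}(A'+j)$. Now apply (2).

(4) In the first case, the Borel–Cantelli lemma shows that almost surely only finitely many of the sets $A_j\times B$ are visited. By fairness, each is visited only finitely often. In the second case, infinitely many of them are visited with probability at least $\limsup_j h(A_j,B)$. Now apply (1). ∎

In the following, first-order formulas do not use equality, and graphs are undirected and may have loops.

**Remark 1.** By Lemma 2(1), each formula $\mathbf{GF}(p_x\wedge p_y)$ has an almost surely constant truth value. So a collision sentence with $k$ variables can be read as a first-order sentence about graphs, by replacing this formula with $x\bowtie y$. A set of traces satisfies the collision sentence if and only if the subgraph of the collision graph induced by its supports satisfies the first-order sentence.

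Conversely, every first-order sentence about graphs can be written as a collision sentence. Replace each atom $x\bowtie x$ by the equivalent formula $\exists y\,(x\bowtie y\wedge\forall z\,(x\bowtie z\leftrightarrow y\bowtie z))$, and pass to prenex form.

**Remark 2.** If a surjection between two structures preserves every relation and its complement, then the structures satisfy the same first-order sentences. This follows by induction over formulas, as there is no equality.

To measure the drift between the pointers, we use the *windows*
$$W(a,M)=\{n\in\mathbb N\mid |\sqrt n-\sqrt a|\le M\}.$$
Let $Z_a$ be the value of $t_y$ at the first time at which $t_x=a$. While $t_x=a$, we have $Z_a\le t_y\le Z_{a+1}$.

The increments $Z_{a+1}-Z_a$ are i.i.d. Each is the number of $(0,1)$-steps before the next step that moves $x$, plus one if that step is $(1,1)$. The first summand is geometric with mean $\alpha/(\alpha+\beta)$, and the second has mean $\beta/(\alpha+\beta)$. So the increments have mean one and a finite variance $v>0$, and they take both values $0$ and $1$ with positive probability. The local limit theorem [8] therefore gives
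$$\sup_{b}\Big|\sqrt{2\pi va}\,\Pr[Z_a=b]-e^{-(b-a)^2/(2va)}\Big|\to0\qquad(a\to\infty).\tag{$*$}$$

**Lemma 3.** *There is a constant $C$ such that the following hold.*

1. *$\Pr[Z_a=b]\le h(\{a\},\{b\})\le C/\sqrt a$ for all $a\geq1$ and all $b$.*
2. *$h(W(a,1),\mathbb N\setminus W(a,M))\le C/M^2$ for all $a$ and all $M\ge4$.*
3. *For every $M$, there is a $c>0$ such that $\Pr[Z_a=b]\ge c/\sqrt a$ for almost all $a$ and all $b\in W(a,M)$.*

*Proof.* (1) The first inequality is immediate. If the first visit to $(a,b)$ is followed by the step $(1,0)$, then $Z_{a+1}=b$. Thus, $\alpha\cdot h(\{a\},\{b\})\le\Pr[Z_{a+1}=b]$, and $(*)$ applies.

(2) Write $W(a,1)=[l,r]$. While $t_x\in[l,r]$, we have $Z_l\le t_y\le Z_{r+1}$. Both $\sqrt l$ and $\sqrt{r+1}$ are within $2$ of $\sqrt a$. So $t_y$ can only be outside $W(a,M)$ during this time if $|\sqrt{Z_n}-\sqrt n|>M-2$ for $n=l$ or $n=r+1$.

This is impossible for $n=0$. For $n\ge1$, we have $|\sqrt{Z_n}-\sqrt n|\le|Z_n-n|/\sqrt n$. Chebyshev's inequality yields the bound $2v/(M-2)^2\le 8v/M^2$.

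(3) If $\sqrt a\ge M$ and $b\in W(a,M)$, then $(b-a)^2/a\le9M^2$. Now apply $(*)$. ∎

## 3 Satisfiability

We begin with the full logic, where finite prefixes of the trajectory can still be exploited. The later sections do not depend on this one.

**Theorem 1.** *For every effective asynchronous scheduler, P-AHLTL satisfiability is $\Sigma^1_1$-complete.*

*Proof.* The truth of $\mathsf P\psi$ depends only on the assignment. Hence, as in [11, Theorem 1], closing one trace of a model under Skolem functions yields a countable model. We quantify an enumeration of such a model existentially. The trace quantifiers then become number quantifiers, and Lemma 1 gives membership in $\Sigma^1_1$.

For the lower bound, we use that it is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine has a computation from its initial configuration that visits the initial state infinitely often [1]. Add a third counter. It is set to an arbitrary value by transitions from the initial state and is decremented by all other transitions. The question is now whether there is an infinite computation at all.

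A trace encodes a configuration and the transition to be executed next. The transition is given by a proposition at position zero. Each counter has a proposition $a$, and its value is the number of times that $a$ changes from false to true.

Let $c$ and $c'$ be the values of such a counter on $x$ and $y$. Put $e=\neg a_x\wedge\mathbf Xa_x$ and $e'=\neg a_y\wedge\mathbf Xa_y$. On a fair trajectory, $e$ holds exactly $c$ times and $e'$ exactly $c'$ times. So $\mathbf{FG}\neg e$ expresses that $c$ is finite, and $\mathbf G\neg e$ expresses that it is zero. Define $\theta_0=\mathit{true}$, $\theta_{d+1}=(\neg e')\,\mathbf U\,(e\wedge\mathbf X\theta_d)$, and
$$\gamma_d=\mathbf G\neg(e\wedge e')\wedge\theta_d\wedge\mathbf G(e'\to\mathbf X\theta_1).$$
This formula says that $e$ and $e'$ never coincide, that $e$ occurs at least $d$ times before any $e'$, and that every $e'$ is followed by an $e$ before any further $e'$.

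Let $c,c'$ be finite. If a fair trajectory satisfies $\gamma_d$, then $c\ge c'+d$. Conversely, if $c\ge c'+d$, some finite sequence of steps $(1,0)$ and $(0,1)$ produces all occurrences in the order $e^d(e'e)^{c'}e^{c-c'-d}$. Then $\gamma_d$ has positive probability. Thus, $\neg\gamma_d$ holds almost surely if and only if $c<c'+d$. Conjunctions of such formulas, with $x$ and $y$ in either order, express $c'=c$, $c'=c+1$, and $c'=c-1$.

Now take the sentence $\exists z\forall x\exists y\,\mathsf P\psi$, where $\psi$ is the conjunction of the following requirements:

- Each of the three traces names exactly one transition and has finite counter values.
- The transition of $z$ starts in the initial state, and its first two counters are zero.
- For each transition: if $x$ names it, then it is enabled in $x$, and $y$ encodes a resulting configuration.

The quantifier $\mathsf P$ distributes over conjunctions, and the premises in the last item do not depend on the trajectory. So the requirements have their intended meaning. The encodings of the steps of an infinite computation form a model. Conversely, starting at $z$ in a model and following witnesses for $y$ yields an infinite computation. ∎

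For collision sentences, satisfiability is just first-order satisfiability.

**Theorem 2.** *For every asynchronous scheduler, satisfiability of collision sentences is $\Pi^0_1$-complete.*

*Proof.* Satisfiability of equality-free first-order sentences over one symmetric binary relation is $\Pi^0_1$-complete [6]. By Remarks 1 and 2 and the Löwenheim–Skolem theorem, it suffices to prove the following: for every countable graph, there are sets $S_u\subseteq \mathbb N$ such that $S_u\bowtie S_w$ if and only if $\{u,w\}$ is an edge.

We first construct a gadget for one edge. We claim that there is a $c>0$ such that, for every $\delta>0$ and almost all $N$, there are $A,B\subseteq W(N,1)$ with
$$h(A,B)\ge c,\qquad h(A,A)\le\delta,\qquad h(B,B)\le\delta.$$
Fix an integer $L\ge3$ with $9C/L<\delta$, and put
$$\ell=\lfloor\sqrt N/L\rfloor,\qquad A=\{N+j\ell\mid0\le j\le L\},\qquad B=[N,N+2\ell].$$
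By Lemma 3(1), $h(A,A)\le(L+1)^2C/\sqrt N$, which tends to zero as $N\to\infty$.

By the law of large numbers, the following event has probability $1-o(1)$: the $L$ differences $Z_{N+(j+1)\ell}-Z_{N+j\ell}$ with $j<L$ are each at most $2\ell$, and their sum is at least $\sqrt N/2$. On this event, a visit to $B\times B$ implies $N-6\ell\le Z_N\le N+2\ell$. Hence, $h(B,B)\le9C/L+o(1)$.

On the same event, $N-\sqrt N/2\le Z_N<N$ implies $Z_a\in B$ for some $a\in A$. By $(*)$, the probability of this condition on $Z_N$ has a positive limit that does not depend on $L$. This proves the claim.

If the graph has no edges, let all $S_u$ be empty. Otherwise, list the edges as $\{u_j,w_j\}$ for $j\ge2$, each infinitely often. Choose numbers $N_j$ such that the windows $W(N_j,2^j)$ are pairwise disjoint and $W(N_j,1)$ contains a gadget $A_j,B_j$ for $\delta=2^{-j}$. Let $S_u$ be the union of all $A_j$ with $u_j=u$ and all $B_j$ with $w_j=u$.

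If $\{u,w\}$ is an edge, then $S_u\bowtie S_w$ by Lemma 2(4). Suppose it is not. Then, inside the $j$-th window, one of $S_u$ and $S_w$ is empty, or both equal $A_j$, or both equal $B_j$. By Lemma 3(2),
$$h(S_u\cap W(N_j,1),S_w)\le2^{-j}+C4^{-j}.$$
Hence, $S_u\perp S_w$ by Lemma 2(4). ∎

## 4 Model-Checking

We first show that collision sentences are easy for the non-probabilistic trajectory quantifiers.

**Theorem 3.** *Model-checking, satisfiability, and finite-state satisfiability are decidable for collision sentences with $\mathsf E$ or $\mathsf A$ in place of $\mathsf P$. This also holds if $\mathsf E$ and $\mathsf A$ range over fair trajectories only, and for the quantifier "for comeager many trajectories".*

*Proof.* The *type* of a trace consists of the set of truth values that $p$ takes and the set of those it takes infinitely often. There are five types, represented by
$$\emptyset^\omega,\quad\{p\}^\omega,\quad\{p\}\emptyset^\omega,\quad\emptyset\{p\}^\omega,\quad(\{p\}\emptyset)^\omega.$$
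The types occurring in a transition system can be computed by LTL model-checking, and every nonempty set of types is realized by some system. So it suffices to show that the truth of the trajectory-quantified formula can be computed from the types of the assigned traces.

Let $\Pi$ and $\Pi'$ assign traces of the same types, and let $t$ be a trajectory. Let $V\neq\emptyset$ be the set of variables that $t$ moves infinitely often. Let $V_0\subseteq V$ contain those whose trace takes both values infinitely often. From some time $i_0$ on, only variables in $V_0$ change their value under $\Pi$ and $t$.

We build a trajectory $t'$ for $\Pi'$. First, move each variable separately to a position carrying the value it has at time $i_0$ under $\Pi$ and $t$. For variables in $V\setminus V_0$, choose this position in the constant tail of the trace.

Then, simulate each later step of $t$ as follows. Let $S$ be the set of variables whose value changes in that step. Move each variable in $S$ separately to the last position before its next change. Then move $S\cup(V\setminus V_0)$ in one step, unless this set is empty.

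The sequence $t'$ is infinite and moves exactly the variables in $V$ infinitely often. The same tuples of truth values occur infinitely often under $(\Pi,t)$ and $(\Pi',t')$. Hence, $\mathsf E\psi$ depends only on the types, with or without fairness. On the five representatives, it asks for a path satisfying an LTL formula in a finite product graph, which is decidable. The case of $\mathsf A$ is dual.

Finally, if the supports of $x$ and $y$ are both infinite, the trajectories satisfying $\mathbf{GF}(p_x\wedge p_y)$ form a dense $G_\delta$ set in the product topology. Otherwise, the formula fails on all fair trajectories, which also form a dense $G_\delta$ set. This settles the comeager quantifier. ∎

Call a transition system *prompt* if the support of each of its traces is finite or has bounded gaps. The system with two initial vertices labeled $\emptyset$ and $\{p\}$ and all four edges is not prompt.

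**Theorem 4.** *Let $\mu$ be an asynchronous scheduler.*

1. *For every transition system $\mathcal T$ that is not prompt, truth in second-order arithmetic reduces to model-checking collision sentences on $\mathcal T$. The reduction depends neither on $\mathcal T$ nor on $\mu$.*
2. *Model-checking collision sentences on prompt systems is decidable.*
3. *If $\mu$ is effective, then P-AHLTL model-checking reduces to truth in second-order arithmetic.*

The lower bound is a composition of three interpretations, which we present in turn.

### 4.1 From Collisions to Bounded Distance

Write $A\preceq B$ if there is an $M$ such that $W(a,M)$ meets $B$ for almost all $a\in A$.

**Lemma 4.** *There is a first-order formula, independent of $\mu$ and $k$, that defines $\preceq$ in the collision graph.*

*Proof.* Consider the formulas
$$\begin{aligned}
\mathrm{Inf}(A)&:=\exists B\ A\bowtie B,\\
D\le A&:=\forall B\,(D\bowtie B\to A\bowtie B),\\
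A\lhd F&:=\forall D\,\big((\mathrm{Inf}(D)\wedge D\le A)\to D\bowtie F\big).
\end{aligned}$$
We show that $A\preceq B$ is defined by $\forall F\,(B\lhd F\to A\lhd F)$. By Lemma 2(2), $\mathrm{Inf}$ defines the infinite sets, and $D\subseteq A$ implies $D\le A$.

Say that $F$ is *dense along* $A$ if there are $M$ and $c>0$ such that $|F\cap W(a,M)|\ge c\sqrt a$ for almost all $a\in A$. Put $\widehat A=\bigcup_{a\in A}W(a,1)$. We need five facts.

*(i) If $A\preceq B$ and $F$ is dense along $B$, then $F$ is dense along $A$.* For some $K$ and almost all $a\in A$, we can pick $b\in B\cap W(a,K)$. Then $W(b,M)\subseteq W(a,M+K)$, and $b/a\to1$ as $a\to\infty$.

*(ii) The set $\widehat B$ is dense along $B$. If it is dense along $A$, then $A\preceq B$.* The first statement holds because $|W(b,1)|\ge2\sqrt b$. For the second, if $W(a,M)$ meets $\widehat B$, then $W(a,M+1)$ meets $B$.

*(iii) If $A$ is infinite and $F$ is dense along $A$, then $A\bowtie F$.* By Lemma 3(3), $h(\{a\},F)\ge\Pr[Z_a\in F]$ is at least some positive constant for almost all $a\in A$. Apply Lemma 2(4).

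*(iv) If $F$ is not dense along $A$, then $D\perp F$ for some infinite $D\subseteq A$.* There are $a_2<a_3<\cdots$ in $A$ with $|F\cap W(a_j,2^j)|<2^{-j}\sqrt{a_j}$. Lemma 3(1) and (2) give $h(\{a_j\},F)\le C2^{-j}+C4^{-j}$. Apply Lemma 2(4) to $D=\{a_2,a_3,\ldots\}$.

*(v) If $D\le A$, then $D\preceq A$.* Suppose $D\not\preceq A$. Then there is an infinite set $D'=\{d_2,d_3,\ldots\}\subseteq D$ such that $W(d_j,2^j)\cap A=\emptyset$ and the windows $W(d_j,1)$ are pairwise disjoint. Lemma 3(2) gives $h(W(d_j,1),A)\le C4^{-j}$, so $\widehat{D'}\perp A$. By (ii) and (iii), $D'\bowtie\widehat{D'}$, and therefore $D\bowtie\widehat{D'}$. Hence, $D\le A$ fails.

It follows that $A\lhd F$ holds if and only if $F$ is dense along $A$. The implication from left to right follows from (iv), and the converse from (v), (i), and (iii). Finally, (i) and (ii) show that $A\preceq B$ holds if and only if every set that is dense along $B$ is dense along $A$. ∎

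The map $A\mapsto\{\lfloor\sqrt a\rfloor\mid a\in A\}$ is onto $2^{\mathbb N}$, and $A\preceq B$ holds exactly when the images are related by $\sqsubseteq$. By Remark 2 and Lemma 4, the first-order theory of $(2^{\mathbb N},\sqsubseteq)$ reduces to that of the collision graph. No further probabilistic estimates are needed.

### 4.2 From Bounded Distance to Weights

Let $\mathfrak M$ be the two-sorted structure whose elements are the sets $X\subseteq\mathbb N$ and the *weights* $f\colon\mathbb N\to\mathbb N$. It has three relations:

- $X\subseteq^*Y$;
- $X$ *touches* $Y$, i.e., infinitely many pairs $(m,n)\in X\times Y$ satisfy $|m-n|\le1$;
- $f$ is bounded on $X$.

**Lemma 5.** *The first-order theory of $\mathfrak M$ reduces to that of $(2^{\mathbb N},\sqsubseteq)$.*

*Proof.* With respect to $\sqsubseteq$, the finite sets are the least elements, $\mathbb N$ is a greatest element, and $A\cup B$ is a least upper bound of $A$ and $B$. So we may use finiteness, $\mathbb N$, and unions in formulas.

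Call $A$ and $B$ *far* if every $D$ with $D\sqsubseteq A$ and $D\sqsubseteq B$ is finite. Equivalently, for each $K$, only finitely many elements of $A$ are within distance $K$ of $B$. Call $S$ *thin* if it is infinite and, for every $D\sqsubseteq S$, there is a $D'$ far from $D$ with $S\sqsubseteq D\cup D'$. Both notions are first-order definable. We interpret $\mathfrak M$ using an arbitrary thin set as a parameter.

*Sets.* Let $S=\{s_0<s_1<\cdots\}$ have gaps tending to infinity, and write $S_X=\{s_n\mid n\in X\}$. Then $S_X\sqsubseteq S_Y$ if and only if $X\subseteq^*Y$. If $D\sqsubseteq S$ with constant $K$, then $D\equiv S_X$ for the set $X$ of those $n$ for which $s_n$ is within distance $K$ of $D$. So the elements below $S$ represent exactly the sets of $\mathfrak M$, up to $=^*$. Also, $S$ is thin, as $S_X$ is far from $S_{\mathbb N\setminus X}$.

*Every thin set is equivalent to such a set.* Let $S$ be thin. Let $R$ be the set of all $r\geq1$ such that infinitely many $a\in S$ satisfy $a+r\in S$.

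Suppose that $R$ is infinite, and let $r_0,r_1,\ldots$ list each of its elements infinitely often. Choose $a_j$ with $a_j,a_j+r_j\in S$ and $a_{j+1}>a_j+2r_j$, and put $D=\{a_0,a_1,\ldots\}$. The distance from $a_j+r_j$ to $D$ is $r_j$.

Let $S\sqsubseteq D\cup D'$ with constant $K$, and pick $r\in R$ with $r>K$. For almost all $j$ with $r_j=r$, the number $a_j+r$ is within distance $K$ of $D'$. So infinitely many $a_j$ are within distance $K+r$ of $D'$. Thus, no such $D'$ is far from $D$, contradicting thinness.

Hence, $R$ has an upper bound $r$. Take a maximal subset of $S$ whose gaps all exceed $r$. It is equivalent to $S$. Each gap length occurs in it only finitely often, so its gaps tend to infinity. Formulas do not distinguish equivalent parameters, so we assume from now on that the gaps of $S$ tend to infinity.

*Weights.* An infinite set $B$ represents the weight $f_B$, where $f_B(n)$ is the distance from $s_n$ to $B$. This weight is bounded on $X$ if and only if $S_X\sqsubseteq B$.

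Conversely, let $f$ be any weight. Let $\rho(n)$ be half the distance from $s_n$ to $S\setminus\{s_n\}$, rounded down. The set
$$B=\{s_n+\min(f(n),\rho(n))\mid n\in\mathbb N\}$$
satisfies $f_B=\min(f,\rho)$. As $\rho$ tends to infinity, $f_B$ and $f$ are bounded on the same sets. So quantifiers over weights can be replaced by quantifiers over infinite sets.

*Touching.* Let $Z=\mathbb N\setminus(X\cup Y)$, which is definable from $X$ and $Y$ up to $=^*$. We claim that $X$ does not touch $Y$ if and only if there are $G,G'$ with
$$S_X\sqsubseteq G,\quad S_Y\sqsubseteq G',\quad\mathbb N\sqsubseteq G\cup G',\quad\forall D\,\big((D\sqsubseteq G\wedge D\sqsubseteq G')\to D\sqsubseteq S_Z\big).$$

Assume that $X$ does not touch $Y$. After removing finitely many elements, we have $0\notin X$ and $|m-n|\ge2$ for all $m\in X$ and $n\in Y$. Put $G=\bigcup_{m\in X}[s_{m-1},s_{m+1}]$ and $G'=\mathbb N\setminus G$. The first three conditions hold.

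An element of $G$ with a neighbor in $G'$ has the form $s_z$, where $z$ is adjacent to an element of $X$ but is not in $X$. Thus, $z\in Z$. Every number within distance $K$ of both $G$ and $G'$ is within distance $K$ of such an element. This gives the fourth condition.

Now assume that $X$ touches $Y$ and that the first three conditions hold with constant $K$. Let $D$ be the set of numbers within distance $K+1$ of both $G$ and $G'$. Take a sufficiently large pair $(m,n)\in X\times Y$ with $|m-n|\le1$. Going from $s_m$ to $s_n$, the first number within distance $K$ of $G'$ belongs to $D$. Its distance to $S_Z$ tends to infinity with $m$, since $m,n\notin Z$ and the gaps of $S$ tend to infinity. So $D$ violates the fourth condition.

Altogether, a sentence holds in $\mathfrak M$ if and only if there is a thin set $S$ for which its translation holds in $(2^{\mathbb N},\sqsubseteq)$. ∎

### 4.3 From Weights to Arithmetic

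**Lemma 6.** *Truth in second-order arithmetic reduces to the first-order theory of $\mathfrak M$.*

*Proof.* Finiteness and the Boolean operations on sets are definable up to $=^*$, and all relations of $\mathfrak M$ respect $=^*$. A *frame* is an infinite set with an infinite complement. Its *runs* are its maximal intervals. For a frame $G$, we use the following definable notions.

- $U$ is a *part* of $G$ if $U\subseteq^*G$ and $U$ does not touch $G\setminus U$. Equivalently, $U$ is a union of runs of $G$, up to $=^*$.
- $X$ *spans* $G$ if $X\subseteq^*G$ and $X\cap U$ is infinite for every infinite part $U$ of $G$. Equivalently, $X\subseteq^*G$ and $X$ meets almost all runs of $G$. In this case, $X$ is a frame.
- $X$ is a *selector* of $G$ if $X$ spans $G$ and every $X'\subseteq^*X$ that spans $G$ satisfies $X'=^*X$. Equivalently, $X\subseteq^*G$ and almost all runs of $G$ contain exactly one element of $X$.
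- $X$ is *simple* in $G$ if $X$ spans $G$ and every part $X'$ of $X$ that spans $G$ satisfies $X'=^*X$. Equivalently, $X\subseteq^*G$ and almost all runs of $G$ contain exactly one run of $X$.

*Comparing cardinalities.* Let $X$ and $Y$ span $G$. Let $\mathrm{Mix}(X,Y,G)$ be the following first-order statement:

> For every weight $f$, there is a weight $g$ such that for every selector $S\subseteq^*X$ of $G$, there is a selector $T\subseteq^*Y$ of $G$ such that for every part $U$ of $G$: $f$ is bounded on $S\cap U$ if and only if $g$ is bounded on $T\cap U$.

Let $G_0,G_1,\ldots$ be the runs of $G$, and put $n_j=|X\cap G_j|$ and $m_j=|Y\cap G_j|$. The following claim is a variant of [4, Lemmas 2.1 and 2.2].

**Claim.** *$\mathrm{Mix}(X,Y,G)$ fails if and only if there is an $m$ such that $m_j=m<n_j$ for infinitely many $j$.*

After finite changes, we may assume $X,Y\subseteq G$ and $n_j,m_j\ge1$ for all $j$. We view selectors as sequences of elements $s_j\in X\cap G_j$ and $t_j\in Y\cap G_j$. The innermost condition then says that $f(s_j)$ and $g(t_j)$ are bounded on the same sets of indices.

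Suppose there is no such $m$. Then, for every $c$, only finitely many $j$ satisfy both $m_j<n_j$ and $m_j\le c$. Let $f$ be given. We define $g$, and the answer $(t_j)$ to a selector $(s_j)$, run by run.

- If $n_j\le m_j$, let $g$ take on $Y\cap G_j$ all values that $f$ takes on $X\cap G_j$. Choose $t_j$ with $g(t_j)=f(s_j)$.
- If $m_j<n_j$, let $g$ take the values $0,\ldots,m_j-1$ on $Y\cap G_j$. Choose $t_j$ with $g(t_j)=\min(f(s_j),m_j-1)$.

We always have $g(t_j)\le f(s_j)$. On a set of indices on which $g(t_j)$ is bounded, equality holds with finitely many exceptions. So $\mathrm{Mix}$ holds.

Conversely, suppose $m_j=m<n_j$ for all $j$ in an infinite set $J$. Choose selectors $s^0,\ldots,s^m$ in $X$ that are pairwise distinct at every $j\in J$. Choose $f$ such that the vector $(f(s^0_j),\ldots,f(s^m_j))$ ranges over all of $\mathbb N^{m+1}$ as $j$ ranges over $J$. Assume that $g$ and selectors $t^0,\ldots,t^m$ are as required by $\mathrm{Mix}$.

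For $a<b\le m$ and $c\in\mathbb N$, consider the set of indices
$$\{j\in J\mid t^a_j=t^b_j\text{ and }f(s^a_j)=c\}.$$
On this set, $f(s^a_j)$ is bounded. Hence, so is $g(t^a_j)=g(t^b_j)$, and hence so is $f(s^b_j)$, say by $K_{a,b}(c)$.

Choose $c_0,\ldots,c_m$ successively with $c_b>K_{a,b}(c_a)$ for all $a<b$. Pick $j\in J$ with $f(s^a_j)=c_a$ for all $a$. Then $t^0_j,\ldots,t^m_j$ are pairwise distinct elements of a set of size $m$. This contradiction proves the claim.

*Comparing run lengths.* For a frame $G$, let $\mathrm{lo}(G)$ and $\mathrm{hi}(G)$ in $\mathbb N\cup\{\infty\}$ be the limit inferior and the limit superior of its run lengths. For frames $G,H$, let $G\prec H$ say that there are a frame $F$, a part $U$ of $G$, and a part $V$ of $H$ such that $U$ and $V$ are simple in $F$ and $\mathrm{Mix}(V,U,F)$ fails. Then
$$G\prec H\quad\text{if and only if}\quad\mathrm{lo}(G)<\mathrm{hi}(H).$$

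Indeed, if $G\prec H$, the claim gives an $m$ such that $G$ has infinitely many runs of length $m$ and $H$ has infinitely many longer runs.

Conversely, let $\mathrm{lo}(G)<\mathrm{hi}(H)$. From left to right, alternately choose a run $U_j$ of $G$ of length $\mathrm{lo}(G)$ and a longer run $V_j$ of $H$, leaving space between consecutive choices. Then $U=\bigcup_jU_j$, $V=\bigcup_jV_j$, and $F=\bigcup_j[\min U_j,\max V_j]$ witness $G\prec H$.

*Numbers.* A frame $G$ is a *numeral* if $G\not\prec G$ and $G\prec H$ for some frame $H$. This says that $\mathrm{lo}(G)=\mathrm{hi}(G)<\infty$, i.e., almost all runs have the same length. We call this length the *value* of $G$. Every positive integer is a value. On numerals, $\prec$ compares values, so equality of values is definable as well.

*Sets of numbers.* A frame $H$ represents the set of lengths that occur infinitely often among its runs. Every set of positive integers is represented; for the empty set, take run lengths tending to infinity. A number $n$ belongs to the set represented by $H$ if and only if some part of $H$ is a numeral of value $n$. So membership is definable.

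*Addition.* We have $n_1+n_2=n_3$ if and only if there are numerals $H_1,H_2,H_3$ with these values such that $H_1$ and $H_2$ are simple in $H_3$, $H_1\cap H_2$ is finite, and $H_1\cup H_2=^*H_3$.

We have now interpreted the monadic second-order theory of the positive integers with addition. It is classical that multiplication is definable there (see [12]). First, $m$ divides $n$ if and only if $n$ belongs to every set that contains $m$ and is closed under adding $m$. Next, $n^2+n$ is the least common multiple of $n$ and $n+1$, which defines squaring. Finally, $(m+n)^2=m^2+n^2+2mn$ defines the product. Representing each $n\in\mathbb N$ by $n+1$ yields second-order arithmetic. ∎

### 4.4 Proof of Theorem 4

(1) Lemmas 6, 5, and 4 translate a sentence $\varphi$ of second-order arithmetic into a first-order sentence $\varphi'$ that holds in the collision graph if and only if $\varphi$ is true. The translation is the same for all $\mu$ and $k$. By Remark 1, we can write $\varphi'$ as a collision sentence, and we let $k$ be its number of variables. It remains to show that the subgraph induced by the supports of $\mathcal T$ satisfies the same sentences as the whole graph.

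Take a path of $\mathcal T$ from an initial vertex whose trace has an infinite support with unbounded gaps. The vertices it visits infinitely often form a reachable, strongly connected set. This set contains a vertex labeled with $p$ and a cycle without $p$. So some reachable vertex $u$ has a closed walk without $p$ and a closed walk with $p$. By repeating them, we may assume that both have the same length $\ell$.

Given $A\subseteq\mathbb N$, go to $u$. In round $j=0,1,\ldots$, follow the walk with $p$ if $A$ meets $[j\ell,(j+1)\ell)$, and the other walk otherwise. The resulting trace has a support $A'\equiv A$. If $A$ is already the support of a trace of $\mathcal T$, take $A'=A$ instead.

The map $A\mapsto A'$ is onto the supports of $\mathcal T$. By Lemma 2(3), it preserves $\bowtie$ and $\perp$. So Remark 2 applies.

(2) An infinite set $A$ with bounded gaps satisfies $\mathbb N\sqsubseteq A$. By Lemma 2(2) and (3), two supports of a prompt system therefore collide if and only if both are infinite. Thus, it suffices to determine whether the system has a finite support and whether it has an infinite one, and then to evaluate the sentence on a graph with at most two vertices.

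(3) Replace each trace quantifier by a set quantifier over encodings of paths of the system. Being such an encoding is arithmetical, and so is $\mathsf P\psi$ by Lemma 1. ∎

## 5 Finite-state Satisfiability

The systems on which model-checking is hard can be described by a collision sentence. So the lower bound carries over without additional propositions.

**Theorem 5.** *For every asynchronous scheduler, truth in second-order arithmetic reduces to finite-state satisfiability of collision sentences. If the scheduler is also effective, then finite-state satisfiability of P-AHLTL reduces to truth in second-order arithmetic.*

*Proof.* The translation in the proof of Theorem 4(3) is uniform in a number encoding the system. Quantifying this number existentially gives the upper bound.

For the lower bound, consider
$$\chi=\exists A\,\exists B\,(\mathrm{Inf}(A)\wedge\mathrm{Inf}(B)\wedge A\perp B).$$
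This sentence fails in every prompt system, since any two infinite supports of such a system collide.

It holds in the collision graph. Indeed, a window $W(a,M)$ contains at most $2M+1$ squares, so the set of squares is not dense along $\mathbb N$. By fact (iv) in the proof of Lemma 4, some infinite set does not collide with it.

By Section 4.4, every system that is not prompt satisfies the same sentences as the collision graph. Hence, with $\varphi'$ as above, $\chi\wedge\varphi'$ is satisfied by some transition system if and only if $\varphi$ is true. ∎

## 6 Conclusion

The second-order arithmetic lower bounds for AHLTL persist when the trajectory is drawn by any symmetric memoryless asynchronous scheduler, even if formulas can only ask whether two traces infinitely often satisfy $p$ at the same time. For these formulas, an arbitrarily small fixed probability of stalling raises model-checking from decidable to at least second-order arithmetic. Existential and universal trajectories leave it decidable.

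Our proof uses that the steps are independent and that all pairs of traces drift according to the same law. It does not cover schedulers with memory or schedulers that give different speeds to different variables. We also leave open how many quantifier alternations a collision sentence needs before model-checking becomes undecidable.
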